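\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb E}
\newcommand{\bbP}{\mathbb P}
\newcommand{\X}{\mathcal X}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\ARL}{\mathrm{ARL}}
\newcommand{\EDD}{\mathrm{EDD}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\poly}{\mathrm{poly}}

\title{The exact price of learning the score in neural network CUSUM}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Neural network CUSUM (NN-CUSUM) detects a change by training a score on past data, evaluating it on new data, and adding up the results. A general detector has more freedom, because it can process a whole window jointly and revisit data it has already learned from. We determine exactly how much this freedom is worth for changes with bounded likelihood ratio. Given any detector with average run length $\gamma$ and worst-case expected delay $n$, as a black box, we construct an NN-CUSUM with the same false alarm guarantee and delay $(2+\eps)n$, at a cost polynomial in $n$. With $\gamma^\alpha$ times more computation the delay is $(2-\alpha+\eps)n$. The factor $2-\alpha$ is optimal for every $\alpha\in[0,1]$. If one-way functions exist, the factor $2$ is optimal for all polynomial-time training methods, black-box or not. The main step is a reduction from learning to testing that loses nothing to first order: a test on $n$ samples with false alarm probability $e^{-L}$ yields, in polynomial time and from $(1+\eps)n$ samples, a single-sample score with drift $(1-\eps)L/n$. No constant depends on the dimension of the data.
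\end{abstract}

\section{Introduction}

Online change-point detection asks for an alarm soon after the distribution of a data stream changes, while keeping false alarms rare. When both distributions are known, the CUSUM rule \cite{page} solves the problem \cite{lorden,moustakides}. It adds up single-sample log-likelihood ratios. At average run length $\gamma$, its delay is about $\log\gamma/\KL$, where $\KL$ is the Kullback--Leibler divergence of the change.

For high-dimensional data the post-change distribution is rarely known. Gong, Lee, Cheng and Xie \cite{gong} proposed to keep the CUSUM recursion and learn its increments. Their NN-CUSUM trains a network on part of the stream and scores held-out observations against reference data. They bound its delay in the neural tangent kernel regime, and note that an ideally trained network would recover the delay $\log\gamma/\KL$. This raises a question about the design itself. A network can also be applied to a whole window at once \cite{li}, and scan statistics fit and test on the same observations. Can such a detector be much faster than every NN-CUSUM that can be trained in reasonable time?

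Earlier work treats parts of this question. Plug-in and predictive CUSUM rules are first-order optimal when a consistent estimator is supplied and its training time is negligible next to $\log\gamma/\KL$ \cite{lp,xie,halme}. Sequential procedures built from a given classifier are analyzed in \cite{hsu}, and classifier tests are minimax optimal, or nearly so, for several specific classes \cite{ghp}. If computation is free, martingale methods are universal \cite{koning,ramdas}. However, turning a test into a martingale by simulation takes about $\gamma$ runs of the test. Efficient reductions from learning to testing are known in learning theory \cite{vadhan,kl,dg}, but they lose polynomial factors in the sample size. For example, \cite{kl} turns a test on $n$ samples into a learner on $O(n^3/\eps^2)$ samples. Theories of computational entropy \cite{vz,meyer} likewise disregard polynomial factors. In change detection every training sample is a unit of delay, so even constant factors matter.

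In this paper, we find the exact constant. The worst-case ratio between the delay of the best NN-CUSUM and the delay of a given detector is
\[
2-\alpha\qquad\text{when the score may use }\gamma^{\alpha}\poly(n)\text{ steps of the detector},\quad 0\le\alpha\le1.
\]
Theorem~\ref{thm:edd} is the upper bound and Theorem~\ref{thm:lower} is the lower bound. In particular, whenever some polynomial-time detector attains $\log\gamma/\KL$, a polynomial-time NN-CUSUM attains $(2+\eps)\log\gamma/\KL$, and the $2$ cannot be improved in general. The upper bound rests on Theorem~\ref{thm:learn}, which converts a test into a learner while preserving both its sample size and its exponent.

\section{Preliminaries}\label{sec:prelim}

Observations $x_1,x_2,\ldots$ are independent and take values in a measurable space $\X$. They have law $Q$ up to an unknown time $\nu$ and law $P$ afterwards. As in \cite{gong}, reference samples from $Q$ are freely available and $P$ is unknown. We assume throughout that
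\[
P\le BQ
\]
for a known constant $B\ge1$, that is, the likelihood ratio is at most $B$. We write $QF=\int F\,dQ$. A \emph{$Q$-density} is a function $w\ge0$ with $Qw=1$, and $wQ$ is the corresponding law.

A \emph{detector} is a possibly randomized stopping rule $\tau$. Its state may contain the whole history. Its average run length $\ARL(\tau)$ is the mean of $\tau$ when there is no change. Its expected detection delay $\EDD_P(\tau)$ is the supremum of the conditional mean of $\tau-\nu$ over all $\nu$ and all states reachable at time $\nu$ without an alarm. This is Lorden's criterion, with a supremum in place of the essential supremum.

Suppose $\ARL(\tau)\ge\gamma$ and fix a horizon $H$. Call a state \emph{quiet} if, from that state and under $Q$, an alarm within $H$ steps has probability at most $2H/\gamma$. A reachable quiet state exists, since otherwise $\ARL(\tau)\le H/(2H/\gamma)=\gamma/2$. For a rule such as CUSUM, whose initial state is the one farthest from an alarm, the initial state is quiet. \emph{Black-box access} means that we may start copies of the detector in one fixed quiet state, feed them any data, and observe their alarms. This state does not depend on $P$.

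The \emph{cost} of a computation is its number of detector steps, reference samples, random numbers and elementary real operations.

\section{Neural network CUSUM}

\subsection{Training}

Before seeing $x_t$, the procedure fixes a score $g_t:\X\to\mathbb R$. The score may depend on past observations, past reference samples and internal randomness. We allow any architecture and any training method, and restrict only the cost of training and evaluation.

\subsection{Testing}

Draw $q\ge1$ new reference samples $\tilde x_{t,1},\ldots,\tilde x_{t,q}$ and set
\begin{equation}\label{eq:eta}
\eta_t=g_t(x_t)-\log\frac{e^{g_t(x_t)}+\sum_{i=1}^q e^{g_t(\tilde x_{t,i})}}{q+1}.
\end{equation}
In \cite{gong}, the subtracted term is the reference mean of the score plus a tuned drift. We use the soft-rank normalization \cite{wr}, which needs no tuning. If there is no change, exchangeability gives $\E[e^{\eta_t}\mid\text{past},g_t]=1$, whatever the score.

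\subsection{Recursion}

For an integer stride $h\ge1$, put
\begin{equation}\label{eq:cusum}
S_t=\max_{k<t,\ k\in\{0,h,2h,\ldots\}}\ \sum_{i=k+1}^t\eta_i,\qquad
\tau_{\rm NN}=\inf\{t:S_t\ge b\},\qquad b=\log(1+\gamma/h).
\end{equation}
This is the CUSUM recursion with the positive part taken once per stride. We call any procedure of the form \eqref{eq:eta}--\eqref{eq:cusum} an \emph{NN-CUSUM at level $\gamma$}.

\begin{lemma}[ARL]\label{lem:arl}
Every NN-CUSUM at level $\gamma$ has $\ARL\ge\gamma$.
\end{lemma}

The threshold is part of the definition. It makes the false alarm guarantee independent of the training method, and it forces the score to collect real evidence. With a threshold near zero, a score could simply relay another detector's alarm.

\section{Theoretical analysis}

\subsection{Why a test contains a score}

Suppose a test fires on $n$ samples from $P$, but fires with probability at most $e^{-L}$ under $Q$. Replace its inputs one at a time by synthetic samples, tilted away from $Q$ so that the test keeps firing. The tilts must cost about $L$ in relative entropy, so they are natural candidates for a score. The difficulty is overfitting. A tilt may be paying for agreement with the particular samples in hand, and say little about $P$.

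Lemma~\ref{lem:block} controls this overfitting on one block of inputs by erasing a small fraction of the samples. It loses a large constant factor. To remove the loss, we replace many short blocks in turn, and use the score learned from earlier blocks as the base law for later ones. The large constant then multiplies only the \emph{improvements} of the score. These telescope, so their total is negligible when the number of blocks is large.

\subsection{Replacing one block}\label{sec:block}

In this subsection $Q$ is any base law. Fix $\delta\in(0,1/2]$ and set
\begin{equation}\label{eq:const}
\rho=1-\delta,\quad \Lambda=64B,\quad D=1+\frac{4\log\Lambda}{\delta^2},\quad
\lambda=\frac{\delta}{36(D+1)},\quad \kappa=\frac{\delta}{8Be^{D+1}}.
\end{equation}
Let $\bot$ be an erasure symbol. Let $Q_\delta$ be the law that gives $\bot$ with probability $\delta$ and a sample from $Q$ otherwise. Let $U:(\X\cup\{\bot\})^M\to[-R,R]$, where $R\ge1$. Write $U_i(y_{\le i},x_{>i})$ for the mean of $U(y_{\le i},x_{>i})$ when each $x_j$, $j>i$, is independently erased with probability $\delta$.

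Given $x\in\X^M$, generate $Y_1,\ldots,Y_M$ in order. At step $i$, let $\phi(y)=U_i(Y_{<i},y,x_{>i})$, and define three functions on $\X$:
\begin{equation}\label{eq:tilt}
\psi=\lambda\phi-z,\qquad \log u=\min\Big\{\psi,\ D+\frac{\psi-D}{R}\Big\},\qquad a=\min\{1,(\psi-D+1)^+\}.
\end{equation}
Here $z\in[-\lambda R,\lambda R]$ is the unique constant for which $Qu=1$. Thus $|\psi|\le R$ and $u\le e^{D+1}$. Set $Y_i=\bot$ with probability $\delta$, set $Y_i=x_i$ with probability $\rho a(x_i)$, and otherwise draw $Y_i$ from $uQ$. In words, we follow a truncated Gibbs tilt, but copy the real sample when it is too valuable to replace. Record
\[
c_i=\rho\big\{a(x_i)\log\Lambda+Q(u\log u)+Q(ua)/32\big\},\qquad v_i=u^\rho+1-Qu^\rho .
\]
The number $c_i$ is the charge for the step, and $v_i$ is a $Q$-density. Finally, with expectations over $Y$ only, let
\[
U'(x)=\E\Big[U(Y)-\sum_{i=1}^Mc_i\Big],\qquad v_x=\frac1M\sum_{i=1}^M\E\, v_i .
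\]

\begin{lemma}[One block]\label{lem:block}
If $P\le BQ$ and $X\sim P^M$, then
\begin{align}
\E\, e^{U'(X)}&\le Q_\delta^Me^U,\label{eq:valid}\\
\E\exp\Big\{\lambda\big(U_0(X)-U'(X)\big)-\frac M\kappa P\log(1-\kappa+\kappa v_X)\Big\}&\le1.\label{eq:work}
\end{align}
\end{lemma}

By \eqref{eq:valid}, the replacement creates no false evidence. By \eqref{eq:work}, any evidence it loses reappears, up to a constant factor, as drift on \emph{new} samples from $P$. The proof is modeled on Jarzynski's identity and annealed importance sampling \cite{jarzynski,neal}. Like them, it needs no mixing assumption.

\subsection{Training guarantee}

A test is a function $T:\X^n\to[0,1]$, accessed through a random bit with mean $T$. Call a function \emph{estimable} if it is bounded by $\poly(n)$ and, at every argument, can be computed with mean absolute error $\xi$ at cost $\poly(n/\xi)$, counting calls to $T$. For a $Q$-density $w$ and $\theta>0$, define
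\[
J_\theta(w)=-\theta^{-1}\log Pw^{-\theta}\ \le\ P\log w .
\]
This is a conservative version of the drift of the score $\log w$. By Markov's inequality, for $t$ new samples from $P$,
\begin{equation}\label{eq:tail}
\bbP\Big\{\sum_{i=1}^t\log w(x_i)\le tJ_\theta(w)-y\Big\}\le e^{-\theta y}.
\end{equation}

\begin{theorem}[Lossless reduction from learning to testing]\label{thm:learn}
For every $B\ge1$ and $\eps\in(0,1)$ there are $C,\theta>0$ with the following property. Let $T$ be a test on $n$ samples with $Q^nT\le e^{-L}$ and $L\ge C$. Then there is a list of at most $C$ estimable $Q$-densities $w(\,\cdot\,;X_1,\ldots,X_N)$, with values in $[1/C,C]$ and $n\le N\le(1+\eps)n$, such that for every $P\le BQ$ and $X\sim P^N$,
\[
\E\Big[T(X_1,\ldots,X_n)\,\one\Big\{\max_wJ_\theta(w)<(1-\eps)\frac Ln\Big\}\Big]\le\eps .
\]
The list does not depend on $P$. The polynomial bounding its cost depends only on $B$ and $\eps$.
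\end{theorem}

Thus, except with probability $\eps$, the learner succeeds whenever the test fires.

\subsection{EDD performance}

\begin{theorem}[EDD upper bound]\label{thm:edd}
For every $B\ge1$ and $\eps\in(0,1)$ there is $C$ with the following property. Let $\alpha\in[0,1]$, $n\ge1$ and $\gamma\ge Cn$. Let $\tau$ be any detector with $\ARL(\tau)\ge\gamma$. From black-box access to $\tau$, one can construct an NN-CUSUM at level $\gamma$ such that
\[
\EDD_P(\tau)\le n\quad\Longrightarrow\quad \EDD_P(\tau_{\rm NN})\le(2-\alpha+\eps)\,n
\]
simultaneously for all $P\le BQ$. It has stride at most $n$, trains on the last $Cn$ observations, and has cost at most $Cn^C\gamma^\alpha$ per observation.
\end{theorem}

For $\alpha=0$, the procedure spends about $n$ observations learning a score and about $n$ more collecting evidence. The next theorem shows that both periods are needed.

\begin{theorem}[EDD lower bounds]\label{thm:lower}
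Let $B=2$ and $\gamma=2^{n-1}$, with $n\to\infty$. Consider NN-CUSUM procedures at level $\gamma$ with stride at most $n$.
\begin{enumerate}
\item[(a)] There are laws $Q,P_\vartheta$ and detectors $\tau_\vartheta$, with quiet initial states, $\ARL(\tau_\vartheta)\ge\gamma$ and $\EDD_{P_\vartheta}(\tau_\vartheta)\le(1+o(1))n$, for which the following holds. Let $\alpha\in[0,1]$. If an NN-CUSUM depends on $\vartheta$ only through $\gamma^\alpha\poly(n)$ black-box steps of $\tau_\vartheta$ per observation, in runs from the initial state, then
\[
\max_\vartheta\EDD_{P_\vartheta}(\tau_{\rm NN})\ge(2-\alpha-o(1))n .
\]
\item[(b)] Suppose one-way functions secure against polynomial-size circuits exist, and let $\eps\in(0,1/5)$. There are laws $Q,P_\vartheta$ on bit strings of length $O(n)$ and a single polynomial-time detector $\tau$ with $\ARL(\tau)\ge\gamma$ and $\max_\vartheta\EDD_{P_\vartheta}(\tau)\le(1+\eps+o(1))n$, for which the following holds. Every NN-CUSUM whose scores are trained and evaluated with $\poly(n)$ bit operations per observation has
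\[
\max_\vartheta\EDD_{P_\vartheta}(\tau_{\rm NN})\ge(2-5\eps-o(1))n .
\]
\end{enumerate}
\end{theorem}

\begin{remark}
In both examples $\KL(P_\vartheta\|Q)=\log2$, so $n\sim\log\gamma/\KL$. The ideal delay $\log\gamma/\KL$ discussed in \cite{gong} can therefore be out of reach for every efficient training method, even when another efficient detector essentially attains it. The case $\alpha=1$ of Theorem~\ref{thm:edd} shows that the obstruction is purely computational.
\end{remark}

\section{Conclusion}

Restricting a detector to a learned single-sample score and a CUSUM recursion costs a factor of two in delay in the worst case. Extra computation $\gamma^\alpha$ lowers this factor to exactly $2-\alpha$.

The result has three limitations. The likelihood ratio must be bounded, which excludes untruncated Gaussian shifts. The degree of the polynomial grows very quickly with $B$ and $1/\eps$, so the construction identifies a limit and is not a practical algorithm. Finally, the score is assembled from copies of the given detector, and we do not claim that gradient descent on a fixed architecture finds it.

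\appendix
\section{Proofs}

\begin{proof}[Proof of Lemma~\ref{lem:arl}]
This is the usual Shiryaev--Roberts argument. Let $W_t=\sum_k\exp(\sum_{i=k+1}^t\eta_i)$, with $k$ ranging as in \eqref{eq:cusum}. With no change, $W_t-\lceil t/h\rceil$ is a martingale of mean zero. Hence
\[
e^b\,\bbP(\tau_{\rm NN}\le t)\le\E W_{\tau_{\rm NN}\wedge t}\le1+\E\tau_{\rm NN}/h .
\]
If $\E\tau_{\rm NN}<\infty$, letting $t\to\infty$ gives $\E\tau_{\rm NN}\ge h(e^b-1)=\gamma$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:block}]
Both parts use one principle. Suppose bounded functions $F_i(y_{\le i},x_{>i})$, $0\le i\le M$, satisfy
\begin{equation}\label{eq:step}
\int e^{F_{i-1}}\,P(dx_i)\le\int e^{F_i}\,Q_\delta(dy_i)\qquad\text{for all }y_{<i},\,x_{>i}.
\end{equation}
Integrating against $Q_\delta^{i-1}\times P^{M-i}$ and chaining over $i$ gives $P^Me^{F_0}\le Q_\delta^Me^{F_M}$.

To check \eqref{eq:step}, fix $y_{<i}$ and $x_{>i}$. This fixes $\phi,\psi,u,a$, none of which depends on $x_i$. Write $F(y)=F_i(y_{<i},y,x_{>i})$ and
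\[
\Delta=Q(u\log u),\qquad C_u=\Delta+Q(ua)/32\ge0 .
\]
Since $\log(1-a/64)\ge-a/32$, Jensen's inequality under $uQ$ gives
\begin{equation}\label{eq:gibbs}
Q(uF)-C_u\le\log Q\big[(1-a/64)e^F\big].
\end{equation}

\smallskip\noindent\emph{Proof of \eqref{eq:valid}.}
Let $F_i$ be the mean of $U(Y)-\sum_{j>i}c_j$ given $Y_{\le i}=y_{\le i}$. It does not involve $x_{\le i}$. We have $F_0=U'$ and $F_M=U$, and
\[
F_{i-1}\le\delta F(\bot)+\rho a(x_i)\{F(x_i)-\log\Lambda\}+\rho(1-a(x_i))\{Q(uF)-C_u\}.
\]
By convexity and \eqref{eq:gibbs},
\[
e^{F_{i-1}}\le\delta e^{F(\bot)}+\rho\,\frac{a(x_i)e^{F(x_i)}}{64B}+\rho\, Q\big[(1-a/64)e^F\big].
\]
Integrating $x_i$ against $P\le BQ$ proves \eqref{eq:step}.

\smallskip\noindent\emph{Proof of \eqref{eq:work}.}
Before step $i$ we have $U_{i-1}=\delta\phi(\bot)+\rho\phi(x_i)$, and after it $U_i=\phi(Y_i)$. Therefore $U_0(x)-U'(x)=\E\sum_ir_i$, where
\[
r_i=\rho(1-a(x_i))\{\phi(x_i)-Q(u\phi)\}+c_i .
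\]
Put $\Psi_i=P(v_i-1)-\kappa P(v_i-1)^2$. Since $\log(1+y)\ge y-y^2$ for $y\ge-1/2$ and the logarithm is concave,
\[
\E\sum_i\Psi_i\le\frac M\kappa P\log(1-\kappa+\kappa v_x).
\]
Now let $F_i$ be the mean of $\sum_{j>i}(\lambda r_j-\Psi_j)$ given $Y_{\le i}=y_{\le i}$. Then $F_M=0$, so it suffices to prove \eqref{eq:step}. We have $F_{i-1}=\delta F(\bot)+Z(x_i)-\Psi_i$, where, as a function of $x_i$,
\[
Z=\rho\{aF+(1-a)Q(uF)\}+\lambda r_i .
\]
Since $e^{\delta F(\bot)}(Qe^F)^\rho\le Q_\delta e^F$, it is enough to show $Pe^Z\le e^{\Psi_i}(Qe^F)^\rho$. Both sides scale equally when a constant is added to $F$, so assume $Qe^F=1$. Define
\[
\chi=Q(ae^F)/64\le1,\qquad A=Q(u\one\{a>0\}).
\]
By \eqref{eq:gibbs}, $Q(uF)\le\Delta+A/32-\chi$. By \eqref{eq:tilt}, $\psi\ge\log u$, with equality where $a<1$. Hence
\[
\lambda r_i\le\rho\{(1-a)(\log u-\Delta)+\lambda a\log\Lambda+\lambda C_u\}.
\]
The terms $(1-a)\Delta$ cancel, and we obtain
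\[
Z\le Z_1-\rho\chi+A/32+\lambda C_u,\qquad
Z_1=\rho a(F+\chi+\lambda\log\Lambda)+\rho(1-a)\log u .
\]
Where $a=0$, we have $e^{Z_1}=u^\rho$. Where $a>0$, we have $u\ge e^{D-1}$, so $u^\delta\ge\Lambda^{4/\delta}$. There the arithmetic--geometric mean inequality, with weights $\rho a$ and $1-\rho a\ge\max\{\delta,1-a\}$, gives
\[
e^{Z_1}\le\frac{\rho ae^F}{\Lambda}+\big(e\Lambda^2u^{\rho(1-a)}\big)^{1/(1-\rho a)}
\le\frac{\rho ae^F}{\Lambda}+\Lambda^{3/\delta}u^\rho\le\frac{\rho ae^F+u}{\Lambda}.
\]
Thus $Pe^{Z_1}\le Pu^\rho+\rho\chi+A/64$. Using $\log y\le y-1$ and $\lambda\le1/2$,
\begin{equation}\label{eq:Z}
\log Pe^Z\le Pu^\rho-1+A/16+\lambda\Delta .
\end{equation}

It remains to absorb the last two terms, and this is where the erasures are used. Let $j(u)=\rho u+\delta-u^\rho$ and $H_u=Q(\sqrt u-1)^2$. Then $Pu^\rho-1=P(v_i-1)-Qj(u)$. We need four estimates.
\begin{itemize}
\item $j(u)\ge\delta(\sqrt u-1)^2$, because $(1-2\delta)u+2\delta\sqrt u\ge u^\rho$.
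\item Where $a>0$, we have $u^\rho\le u/64$ and so $j(u)\ge u/4$. Hence $A/16\le Qj(u)/4$.
\item The function $u\log u-u+1$ is at most $(u-1)^2\le9(\sqrt u-1)^2$ for $u\le4$. It is at most $4(\log u)(\sqrt u-1)^2$ for $u\ge4$. Hence $\lambda\Delta\le9\lambda(D+1)H_u\le Qj(u)/4$.
\item $P(v_i-1)^2\le B\operatorname{Var}_Q(u^\rho)\le BQ(u-1)^2\le4Be^{D+1}H_u$.
\end{itemize}
Substituting in \eqref{eq:Z} gives $\log Pe^Z\le P(v_i-1)-\delta H_u/2\le\Psi_i$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:learn}]
We prove the statement for small $\eps$, with $O(\eps)$ in place of $\eps$ and an absolute implied constant. All other constants depend only on $B$ and $\eps$. We may assume $L\le n\log B+\log(1/\eps)$, since otherwise $P^nT\le B^ne^{-L}\le\eps$ and there is nothing to prove. So $L=O(n)$, and $n$ is large when $C$ is large.

\smallskip\noindent\emph{Step 1: construction.}
Fix an integer $s\ge1$, to be chosen in Step 4, and put $\delta=1/(2s+2)$. For $\zeta\in(0,1)$, let $\lambda,\kappa$ be the constants \eqref{eq:const} with $2B/\zeta$ in place of $B$. As $\zeta\to0$, $\lambda$ is of order $1/\log(1/\zeta)$. We can therefore fix first $\zeta$ and then an integer $K$ such that
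\begin{equation}\label{eq:choice}
8\zeta\le\eps\lambda,\qquad K\ge4(s+1)/(\eps\kappa\lambda).
\end{equation}
In Steps 1--3 assume that $Ks$ divides $n$, and put
\[
m=n/K,\qquad d=m/s,\qquad M=m+d,\qquad n_k=n+kd .
\]

We construct functions $V_0,\ldots,V_K$ and $Q$-densities $w_0,\ldots,w_{K+s}$. The function $V_k$ has $n-km$ \emph{test inputs} and $kM$ \emph{side inputs}, so $n_k$ inputs in all. The density $w_k$ is a function of $n_k-m$ samples and satisfies $w_k\ge\zeta/2$. Start from
\[
V_0=LT,\qquad w_0=\cdots=w_s=1 .
\]
For $k<K$, split the inputs of $V_k$ into its last $m$ test inputs $y$ and the remaining $n_k-m$ inputs $\omega$. Fix $\omega$, and put
\[
w=w_k(\,\cdot\,;\omega),\qquad \ell_k(\omega,y)=\sum_{j=1}^m\log w(y_j).
\]
Let $R\ge1$ be a uniform bound on $|V_k-\ell_k|$. Define $U$ on $(\X\cup\{\bot\})^M$ by evaluating $(V_k-\ell_k)(\omega,\cdot)$ at the first $m$ unerased entries. If there are fewer than $m$, set $U=-R$. Apply Section~\ref{sec:block} to $U$ with base law $wQ$, which is allowed because $P\le(2B/\zeta)\,wQ$. For $x\in\X^M$, define
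\begin{equation}\label{eq:rec}
V_{k+1}(\omega,x)=U'(x),\qquad
w_{k+s+1}(\,\cdot\,;\omega,x)=(1-\kappa\zeta)\,w\,(1-\kappa+\kappa v_x)+\kappa\zeta .
\end{equation}
The entries of $x$ become side inputs. The update of $w$ is a mixing step of the kind used in greedy density estimation \cite{lb}.

The new $w_{k+s+1}$ is a $Q$-density, and it is at least $(1-2\kappa)\zeta/2+\kappa\zeta=\zeta/2$. It uses $n_{k+1}=n_{k+s+1}-m$ samples, as required. This is the reason for the lag of $s+1$: by that level the retained inputs $\omega$ are numerous enough to train it, with no additional data. By induction, every $w_k$ is bounded by a constant, and we can take $R=O(n)$.

For every $\omega$, \eqref{eq:valid} gives
\[
P^Me^{V_{k+1}(\omega,\cdot)}\le(wQ)^me^{(V_k-\ell_k)(\omega,\cdot)}=Q^me^{V_k(\omega,\cdot)} .
\]
Integrate the test inputs in $\omega$ against $Q$ and its side inputs against $P$. Since $V_K$ has only side inputs, chaining over $k$ yields
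\begin{equation}\label{eq:end}
P^{n_K}e^{V_K}\le Q^ne^{LT}\le1+e^LQ^nT\le2 .
\end{equation}

\smallskip\noindent\emph{Step 2: telescoping.}
Let $X\sim P^{n_K}$. For a function $F$ of at most $n_K$ samples, let $\bar F$ be its average over all ways of assigning distinct entries of $X$ to its inputs. By Jensen's inequality, $\E e^{\bar F}\le\E e^F$. Consider the following functions of the samples:
\[
G_k=P\log w_k,\qquad \sigma_k=P(\log w_k)^2,\qquad I_k=P\log(1-\kappa+\kappa v_x),
\]
where $v_x$ is the density from level $k$.

The function $t\mapsto\log((1-\eps)e^t+\eps)$ has positive second derivative. So there is a constant $c_0>0$ such that, on the range of all the $w_k$,
\begin{equation}\label{eq:shrink}
\log((1-\eps)w+\eps)\ge(1-\eps)\log w+c_0(\log w)^2 .
\end{equation}
Fix $\theta_0\in(0,c_0/2]$ with $\theta_0|\log w_k|\le1$ for all $k$. Since $e^y\le1+y+y^2$ for $|y|\le1$,
\[
\E\exp\{\theta_0(\ell_k-mG_k-m\theta_0\sigma_k)\}\le1 .
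\]
Apply Jensen's and Markov's inequalities to this bound, to \eqref{eq:work} at each level, and to \eqref{eq:end}. There are $2K+1$ bounds in all. So with probability at least $1-\eps$, for all $k<K$,
\[
\bar\ell_k\le m(\bar G_k+\theta_0\bar\sigma_k)+O(1),\qquad
\bar U_0^{(k)}-\bar V_{k+1}\le\frac{M}{\kappa\lambda}\bar I_k+O(1),\qquad \bar V_K\le O(1).
\]
Here $U_0^{(k)}$ is the function $U_0$ at level $k$. Each erasure pattern with at least $m$ survivors contributes $\bar V_k-\bar\ell_k$ to $\bar U_0^{(k)}$. The mean number of survivors is $m+d/2$. By Hoeffding's inequality, the other patterns have probability at most $e^{-d/(2s+2)}$. Since $R=O(n)$, it follows that $\bar U_0^{(k)}\ge\bar V_k-\bar\ell_k-O(1)$.

Let $G^*=\max_{k\le K+s}(\bar G_k+\theta_0\bar\sigma_k)$, which is nonnegative because $w_0=1$. Summing over $k<K$,
\begin{equation}\label{eq:sum}
L\bar T=\bar V_0\le nG^*+\frac{M}{\kappa\lambda}\sum_{k<K}\bar I_k+O(1).
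\end{equation}
By \eqref{eq:rec} and concavity, $\bar G_{k+s+1}\ge(1-\kappa\zeta)(\bar G_k+\bar I_k)$. Hence
\[
\bar I_k\le\bar G_{k+s+1}-\bar G_k+2\kappa\zeta G^* .
\]
The differences telescope and $G_0=\cdots=G_s=0$, so $\sum_{k<K}\bar I_k\le(s+1+2\kappa\zeta K)G^*$. Using $M\le2n/K$ and \eqref{eq:choice} in \eqref{eq:sum}, we get
\begin{equation}\label{eq:Gstar}
L\bar T\le(1+\eps)nG^*+O(1).
\end{equation}

\smallskip\noindent\emph{Step 3: the output.}
Let $w_k^*=(1-\eps)\bar w_k+\eps$. By concavity and \eqref{eq:shrink}, $P\log w_k^*\ge(1-\eps)\bar G_k+c_0\bar\sigma_k$. On the relevant range $|\log w|$ is comparable to $|w-1|$. Jensen's inequality therefore gives $P(\log w_k^*)^2=O(\bar\sigma_k)$. For a small enough constant $\theta$,
\[
J_\theta(w_k^*)\ge P\log w_k^*-\theta P(\log w_k^*)^2\ge(1-\eps)(\bar G_k+\theta_0\bar\sigma_k).
\]
With \eqref{eq:Gstar}, this shows that from $(1+1/s)n$ samples, with probability at least $1-\eps$,
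\begin{equation}\label{eq:claim}
n\max_kJ_\theta(w_k^*)\ge(1-2\eps)L\bar T-O(1).
\end{equation}

\smallskip\noindent\emph{Step 4: removing the factor $\bar T$.}
Now let $n$ be arbitrary. Take $r=\lceil4/\eps^4\rceil$ and $s=\lceil r/\eps\rceil$. Let $N_0$ be the least multiple of $Ks^r$ that is at least $n$, and let $N_j=N_0(1+1/s)^j$. Then $Ks$ divides $N_j$ for $j<r$, and $N:=N_r\le(1+O(\eps))n$.

Let $t_j$ be the average of $T$ over all ordered $n$-tuples of distinct entries of $X_1,\ldots,X_{N_j}$. The sequence $(t_j)$ is a reverse martingale with values in $[0,1]$. So some $j<r$ has
\[
\E(t_j-t_{j+1})^2\le1/r .
\]
Put $T_j=\min\{1,2t_j/\eps\}$. This is a test on $N_j$ samples with $Q^{N_j}T_j\le(2/\eps)e^{-L}$. On the event $\{t_{j+1}\ge\eps\}$, we have $1-T_j\le4(t_j-t_{j+1})^2/\eps^2$. That event is symmetric in the first $N_{j+1}$ samples. Hence the average $\bar T_j$ over those samples satisfies
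\[
\E[(1-\bar T_j)\one\{t_{j+1}\ge\eps\}]\le\eps^2,\qquad\text{so}\qquad
\bbP(t_{j+1}\ge\eps,\ \bar T_j<1-\eps)\le\eps .
\]
Also $\E[T\one\{t_{j+1}<\eps\}]=\E[t_{j+1}\one\{t_{j+1}<\eps\}]\le\eps$.

Run Steps 1--3 on each of $T_0,\ldots,T_{r-1}$, with exponent $L-\log(2/\eps)$, and output all the resulting densities. Apply \eqref{eq:claim} to the index $j$ found above. For $L$ large, we obtain $\max_wJ_\theta(w)\ge(1-O(\eps))L/n$ outside an event $\mathcal E$ with $\E[T\one_{\mathcal E}]\le3\eps$.

\smallskip\noindent\emph{Step 5: cost.}
So far all objects are exact. Call a law \emph{samplable} if it can be sampled within total variation $\xi$ at cost $\poly(n/\xi)$. We use three closure rules.
\begin{enumerate}
\item[(i)] An explicit $\poly(n)$-Lipschitz function of polynomially many estimable functions is estimable.
\item[(ii)] The mean of an estimable function under a samplable law is estimable, by Monte Carlo.
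\item[(iii)] A bounded estimable density relative to a samplable law gives a samplable law. Use rejection sampling with a new estimate at each trial, and cap the number of trials.
\end{enumerate}
Suppose $V_k$ and $w_k$ are estimable. Then the base law $Q'=w_kQ$ is samplable, and $U$, $U_i$ and $\phi$ are estimable. As a function of $z$, $Q'u$ is estimable, and $\log Q'u$ decreases with slope between $1/R$ and $1$ in absolute value. So a grid search estimates the solution $z$ of $Q'u=1$. It follows that $u,a,c_i,v_i$ are estimable. Each of the $M$ transitions is then samplable, and so is $Y$. Hence $V_{k+1}$ and $w_{k+s+1}$ are estimable.

Averages over assignments of the samples are covered by (ii). The recursion has constant depth $K$, so the total cost is polynomial.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:edd}]
Again we take $\eps$ small and prove the bound with $O(\eps)$ in place of $\eps$. Put
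\[
h=\lceil\eps n\rceil,\qquad H=h\lceil\eps^{-2}\rceil,\qquad L=\log(\gamma/2H).
\]
Then $b=L+O(1)$, and $L$ is large when $C$ is large. Let $T_\ell(x_1,\ldots,x_\ell)$ be the probability that the detector, started in the quiet state for horizon $H$, raises an alarm on this input. Then $Q^\ell T_\ell\le e^{-L}$ for $\ell\le H$.

Suppose $P\le BQ$ and $\EDD_P(\tau)\le n$. Let $\sigma$ be the alarm time from the quiet state under $P$. Then $\E\sigma\le n$ and $P^\ell T_\ell=\bbP(\sigma\le\ell)$. In particular, $1-\eps\le P^HT_H\le B^He^{-L}$. If $B^He^{-L}<1-\eps$, no such $P$ exists and the zero score suffices. We may therefore assume that $L=O(n)$, that $n$ is large, and that $H\le4n/\eps$.

\smallskip\noindent\emph{The score.}
We combine a bounded number of experts, each of which supplies a $Q$-density at every step. One expert is the constant $1$. Each multiple $t_0$ of $h$ launches the following further experts, all retired by time $t_0+5H$.
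\begin{itemize}
\item For each $\ell\in\{h,2h,\ldots,H\}$, apply Theorem~\ref{thm:learn} to $T_\ell$ with accuracy $\eps^2$, training on the observations just after $t_0$. Its densities become experts at the first multiple of $h$ that is at least $t_0+(1+\eps)\ell$.
\item For $0\le j\le H$, let $\mu_j=e^{-\alpha L}+Q^{H-j}T_H(x_{t_0+1},\ldots,x_{t_0+j},\,\cdot\,)$. At time $t_0+j$, $j\ge1$, one expert uses $\mu_j/\mu_{j-1}$ as a function of $x_{t_0+j}$. This is the Doob martingale of the test, as in \cite{koning}, with a floor added to limit its cost.
\end{itemize}
At each step, replace every expert $w$ by a positive estimate $\hat w$, using new random seeds, such that $\E|\hat w(x)/w(x)-1|\le n^{-2}$ for every $x$. For the first kind of expert this costs $\poly(n)$. For the second, Bernstein's inequality and $L=O(n)$ show that $e^{\alpha L}\poly(n)$ runs of the detector suffice.

Let $e^{g_t}$ be a weighted average of the current $\hat w$. The weights are uniform at the start of each stride. After each step they are multiplied by $\hat w(x_t)$ and renormalized. Over any stride, $\sum_tg_t(x_t)$ is then at least $\sum_t\log\hat w(x_t)-O(1)$ for each expert. Take $q=n^2$ in \eqref{eq:eta}. The stated bounds on cost and training window hold.

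\smallskip\noindent\emph{The evidence.}
Condition on any state at a time $\nu'\ge\nu$, and let $t_0$ be the first multiple of $h$ with $t_0\ge\nu'$. Fix $\ell\in\{h,\ldots,H\}$. We have $\E[T_\ell\one\{T_\ell<\eps^2\}]\le\eps^2$. Together with Theorem~\ref{thm:learn}, this shows that with probability at least $\bbP(\sigma\le\ell)-2\eps^2$ both of the following hold:
\[
\mu_\ell\ge T_\ell\ge\eps^2,\qquad\text{and some learned $w$ has }J_\theta(w)\ge(1-\eps^2)L/\ell .
\]
On this event, compare the mixture with the following sequence of experts.
\begin{enumerate}
\item Follow the martingale expert for $\ell$ steps. It gains $\log(\mu_\ell/\mu_0)\ge\alpha L-O(1)$.
\item Follow the constant expert until $w$ is available.
\item Follow $w$ for $(1-\alpha+2\eps)\ell$ steps, rounded up to a multiple of $h$. By \eqref{eq:tail}, it gains at least $(1-\alpha+\eps)L-O(1)$, except with probability $\eps^2$.
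\end{enumerate}
This takes at most $\beta\ell+2h\le5H$ steps, where $\beta=2-\alpha+3\eps$.

The sum of the $\eta_t$ falls short of these gains for three reasons. First, mixing loses $O(1)$, since there are $O(1)$ strides. Second, the relative estimation errors along the sequence add up to at most $1/2$, except with probability $10H/n^2\le\eps^2$. They then lose at most $\log2$. Third, the average inside the logarithm in \eqref{eq:eta} has conditional mean at most $(1+n^{-2})(1+B/q)$. The product of these averages over the period thus has mean at most $2$, and it loses at most $\log(2/\eps^2)$, except with probability $\eps^2$.

So with probability at least $\bbP(\sigma\le\ell)-5\eps^2$, the sum of the $\eta_t$ after $t_0$ reaches $(1+\eps)L-O(1)\ge b$.

\smallskip\noindent\emph{The delay.}
We have shown that
\[
\bbP(\tau_{\rm NN}-\nu'>\beta\ell+3h)\le\bbP(\sigma>\ell)+5\eps^2,\qquad \ell=0,h,\ldots,H,
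\]
the case $\ell=0$ being trivial. Let $H'=\lfloor\beta H+3h\rfloor$. Summing these tail bounds gives
\[
\E\min\{\tau_{\rm NN}-\nu',H'\}\le3h+\beta(\E\sigma+h+5\eps^2H)\le(2-\alpha+O(\eps))n .
\]
Also $\bbP(\tau_{\rm NN}-\nu'>H')\le\eps+5\eps^2$. Both bounds hold from every state. Applying them at $\nu'=\nu,\nu+H',\nu+2H',\ldots$ and summing the geometric series completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let the change occur at time $0$, let $\vartheta$ be uniformly distributed, and fix $\eps\in(0,1/5)$. Note that $b=n\log2-O(\log n)$. With no change, Markov's inequality and a union bound give
\begin{equation}\label{eq:null}
\bbP\big(\max_{t\le n}S_t\ge\eps n/2\big)\le n^2e^{-\eps n/2}
\end{equation}
for any scores. In each example we will find $n_-\le n$ such that, after the change, $S_t\le\eps n$ for all $t\le n_-$ with probability $1-o(1)$.

This is enough. Since $P_\vartheta\le2Q$, we have $\E[e^{\eta_t}\mid\text{past},\vartheta]\le2$. Put $i=\lfloor(1-4\eps)n\rfloor$. With probability at least $1-n^2e^{-\eps n}$, every sum of consecutive increments in $(n_-,n_-+i]$ is at most $i\log2+\eps n$. Then, for large $n$ and all $t\le n_-+i$,
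\[
S_t\le(1-4\eps)n\log2+2\eps n<b .
\]
So for some $\vartheta$ the delay is at least $n_-+(1-4\eps-o(1))n$.

\smallskip\noindent\emph{(a)}
An observation is a pair $(a,y)\in\mathbb F_2^n\times\mathbb F_2$. Under $Q$ it is uniform. Under $P_\vartheta$, for $\vartheta\in\mathbb F_2^n$, the vector $a$ is uniform and $y=\langle a,\vartheta\rangle$. The detector $\tau_\vartheta$ raises an alarm when its last $n+\lceil\sqrt n\rceil$ observations, read as linear equations, have $\vartheta$ as their unique solution.

Under $Q$, a given window causes an alarm with probability at most $2^{-n}$. Thus $\bbP(\tau_\vartheta\le t)\le t2^{-n}$, which gives $\ARL\ge2^{n-1}$ and shows that the initial state is quiet. A post-change window has full rank with probability $1-o(1)$, so the delay is at most $(1+o(1))n$.

Let $n_-=\max\{0,\lfloor(1-\alpha-\eps)n\rfloor\}$, and assume $n_->0$, the other case being trivial. With probability $1-o(1)$, the first $n_-$ vectors $a$ are linearly independent. In that case the labels are uniform, as under $Q$. Given the data, $\vartheta$ is then uniform on a set of at least $2^{(\alpha+\eps)n}$ values.

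Run the NN-CUSUM for $n_-$ steps with a dummy black box that never raises an alarm. Each detector step checks at most one candidate for $\vartheta$. There are at most $2^{\alpha n}\poly(n)$ candidates, and they depend only on the data and the procedure's own randomness. With probability $1-o(1)$, none equals $\vartheta$, and the real run agrees with the dummy run. So \eqref{eq:null} gives the required bound on $S_t$. Now let $\eps\to0$.

\smallskip\noindent\emph{(b)}
We hide a short key across many samples, an idea that goes back to \cite{dgr}. Let $k=\lfloor\sqrt n\rfloor$ and $j=\lceil\eps n\rceil$. By \cite{hill,ggm}, there is a polynomial-time function $F:\{0,1\}^k\times\{0,1\}^k\to\{0,1\}$ that is pseudorandom: for a uniform key, no polynomial-size oracle circuit distinguishes $F(\text{key},\cdot)$ from a random function with non-negligible advantage.

An observation is $(e,a,y)$, where $e\sim\mathrm{Bernoulli}(\eps)$ and $a$ is independent and uniform on $\mathbb F_2^j$. Under $Q$, the label $y$ is an independent fair bit. Under $P_\vartheta$, for $\vartheta\in\mathbb F_2^j$,
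\[
y=\langle a,\vartheta\rangle\ \text{ if }e=1,\qquad y=F(\vartheta_{1:k},a_{1:k})\ \text{ if }e=0 .
\]
The detector examines its last $n+j$ observations. It raises an alarm if those with $e=1$ determine a unique $\vartheta$, and all the others agree with this $\vartheta$. Gaussian elimination does this in polynomial time.

Under $Q$, a window agrees with some $\vartheta$ with probability at most $2^j2^{-(n+j)}=2^{-n}$. So $\ARL\ge\gamma$, as in (a). A post-change window contains $(\eps+\eps^2+o(1))n$ linear equations with probability $1-o(1)$. They have full rank with probability $1-o(1)$, so the delay is at most $(1+\eps+o(1))n$.

Let $n_-=\lfloor(1-\eps)n\rfloor$. With probability $1-o(1)$, the first $n_-$ observations contain at most $j-2k$ linear equations, and their coefficient vectors restricted to the last $j-k$ coordinates are linearly independent. Their labels are then uniform and independent of the key $\vartheta_{1:k}$. Also with probability $1-o(1)$, the strings $a_{1:k}$ are distinct. By pseudorandomness, no polynomial-size circuit distinguishes these $n_-$ observations from samples of $Q$ with advantage bounded away from zero.

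The statistics $S_1,\ldots,S_{n_-}$ can be computed to within $1$ in polynomial time. Hence \eqref{eq:null} implies $\max_{t\le n_-}S_t\le\eps n$ with probability $1-o(1)$ after the change. The delay for some $\vartheta$ is therefore at least $(2-5\eps-o(1))n$.
\end{proof}

\end{document}
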